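# On the Best Possible Accuracy of Normal Approximation for PH-Transform Premiums and Right Tail Deviations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cheng, Wang and Yang proved that the empirical PH-transform premium and right tail deviation of index $\alpha\in(0,1)$ are asymptotically normal when a tail integral with exponent $\delta\in(1/2,1)$ is finite. We consider the risks whose tail integral is at most a sufficiently large constant and whose asymptotic variance is at least one. Over this class, the smallest worst-case error of normal approximation achievable by any estimator has exact order $n^{1/2-\delta}(\log n)^{-\alpha-|\alpha-\delta|}$. The same is true of the coverage error of root-$n$ accurate one-sided confidence bounds. The empirical estimators miss this order by exactly the logarithmic factor. If $\delta$ is only known to lie in a nondegenerate compact interval, the optimal order is $n^{1/2-\delta}(\log n)^{-\delta}$.

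**Keywords:** Insurance premium, Right tail deviation, Berry–Esseen bound, Minimax lower bound, Polynomial approximation.

## 1 Introduction and main results

Let $X\ge0$ be an insurance risk with distribution function (d.f.) $F$, and write $S=1-F$. Fix $\alpha\in(0,1)$ and $\kappa\in\{0,1\}$, and put

$$g(u)=u^\alpha-\kappa u,\qquad \theta(F)=\int_0^\infty g(S(x))\,dx .$$

For $\kappa=0$ this is the PH-transform premium of Wang [1]. For $\kappa=1$ it is the right tail deviation, introduced for $\alpha=1/2$ by Wang [2]. We treat the two together.

Let $F_n$ be the empirical d.f. of an i.i.d. sample $X_1,\dots,X_n$ from $F$. Cheng, Wang and Yang [3] assumed that $\int_{(0,1)}(1-t)^{\alpha-\delta}dF^{\leftarrow}(t)<\infty$ for some $\delta\in(1/2,1)$, where $F^\leftarrow$ is the quantile function. Adding the left endpoint of $F$ to this integral, we may write their condition as

$$M_\delta(F):=\int_{\{x\ge0:\,S(x)>0\}}S^{\alpha-\delta}(x)\,dx<\infty. \tag{1.1}$$

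Under (1.1) they proved that $\sqrt n[\theta(F_n)-\theta(F)]\xrightarrow{d}N(0,\sigma^2(F))$, where

$$\sigma^2(F)=\int_0^\infty\!\!\int_0^\infty K(S(x),S(y))\,dx\,dy,\qquad K(u,v)=(u\wedge v-uv)g'(u)g'(v),$$

and $K(u,v)=0$ if $uv=0$. Since $|g'(u)|\le u^{\alpha-1}$, we have

$$|K(u,v)|\le u^\alpha v^{\alpha-1}\le (uv)^{\alpha-\delta}u^{2\delta-1},\qquad 0<u\le v\le 1. \tag{1.2}$$

In particular $\sigma(F)\le M_\delta(F)$. If $\alpha\le\delta$, condition (1.1) forces $X$ to be bounded. If $\alpha>\delta$, it allows Pareto tails of index greater than $1/(\alpha-\delta)$.

Asymptotic normality of L-statistics was studied in general by Mason and Shorack [4], and that of empirical risk measures by Jones and Zitikis [5] and Krätschmer, Schied and Zähle [6]. Bartl and Tangpi [7] bounded the estimation error for finite $n$. As for the accuracy of the normal approximation, the order $n^{-1/2}$ was obtained by Helmers [8] for smooth weights, and by Helmers and Hušková [9] for weights growing logarithmically. Our weight $g'$ grows like a power, so those results do not cover it. For the sample mean, Hall and Jing [10] gave uniform bounds on coverage errors, and Jirak and Wu [11] found the minimax Kolmogorov error over all choices of denominator under weak dependence.

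We ask how accurate the central limit theorem of [3] can be made under (1.1), when the empirical estimator may be replaced by any other. We know of no earlier answer for these functionals. Fix a bound $M$ and define

$$\mathcal F_\delta=\{F:\ M_\delta(F)\le M,\ \sigma(F)\ge1\}.$$

Throughout, $M\ge M_0$, where $M_0$ depends only on $\alpha$ and is specified in section 2. Statistics may be randomized, and $\Phi,\phi$ denote the standard normal d.f. and density. For an estimator $T$, and for an upper confidence bound $U$ of nominal level $\gamma\in(0,1)$, put

$$\Delta_n(T,F)=\sup_z\big|P_F\{\sqrt n[T-\theta(F)]\le z\sigma(F)\}-\Phi(z)\big|,$$

$$e_n(U,F)=\big|P_F\{\theta(F)\le U\}-\gamma\big|.$$

The useless bound which equals $M$ with probability $\gamma$ and $-1$ otherwise has $e_n=0$. We exclude such bounds by requiring, for a constant $A$,

$$\inf_{F\in\mathcal F_\delta}P_F\{|U-\theta(F)|\le A/\sqrt n\}\ge 1/2. \tag{1.3}$$

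Finally, let

$$\rho_n(\delta)=\frac{n^{1/2-\delta}}{(\log n)^{\alpha+|\alpha-\delta|}},\qquad \bar\rho_n(\delta)=\frac{n^{1/2-\delta}}{(\log n)^{\delta}}.$$

Our main result is a lower bound.

**Theorem 1** Let $\delta\in(1/2,1)$, $M\ge M_0$, $\gamma\in(0,1)$ and $A>0$. There are $c>0$ and $n_0$ such that for $n\ge n_0$:

(i) every estimator $T$ satisfies $\sup_{F\in\mathcal F_\delta}\Delta_n(T,F)\ge c\rho_n(\delta)$;

(ii) every statistic $U$ with property (1.3) satisfies $\sup_{F\in\mathcal F_\delta}e_n(U,F)\ge c\rho_n(\delta)$.

Moreover:

(iii) for every sequence of estimators $T_n$ and every positive sequence $q_n\to0$, there is a single $F\in\mathcal F_\delta$ such that $\limsup_n\Delta_n(T_n,F)/[q_n\rho_n(\delta)]=\infty$.

Part (ii) applies however $U$ is obtained, for example by bias correction, Edgeworth correction or the bootstrap. The next theorem shows that the bound is attained, and that the empirical estimators do not attain it. We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for large $n$.

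**Theorem 2** Let $\delta\in(1/2,1)$, $M\ge M_0$ and $\gamma\in(0,1)$. There are explicit statistics $T_n$ and $\hat\sigma_n$, whose construction uses $\delta$ and $M$, with the following properties. The bound $U_n=T_n+\Phi^{-1}(\gamma)\hat\sigma_n/\sqrt n$ satisfies (1.3) for some $A$ and all large $n$, and

$$\sup_{F\in\mathcal F_\delta}\Delta_n(T_n,F)\asymp\sup_{F\in\mathcal F_\delta}e_n(U_n,F)\asymp\rho_n(\delta).$$

If $T_n$ is replaced by $\theta(F_n)$, both suprema are $\asymp n^{1/2-\delta}$.

For example, let $\alpha>1/2$ and $\delta=\alpha$. Then $\mathcal F_\delta$ consists of the risks in $[0,M]$ with $\sigma\ge1$, and the best order is $n^{1/2-\alpha}(\log n)^{-\alpha}$. The corollary in [3] concerns $\alpha>3/4$ and $\delta=2\alpha-1$, where the best order is $n^{3/2-2\alpha}/\log n$.

Our last result concerns an unknown $\delta$.

**Theorem 3** If $1/2<\delta_1<\delta_2<1$ and $M\ge M_0$, then

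$$\inf_T\ \sup_{\delta\in[\delta_1,\delta_2]}\ \sup_{F\in\mathcal F_\delta}\frac{\Delta_n(T,F)}{\bar\rho_n(\delta)}\asymp1 .$$

In this sense, not knowing $\delta$ costs nothing when $\delta\ge\alpha$, and costs the factor $(\log n)^{2(\alpha-\delta)}$ when $\delta<\alpha$. All these statements concern orders as $n\to\infty$. We do not determine the constants, and we do not treat two-sided intervals.

The use of polynomial approximation for nonsmooth functionals is due to Lepski, Nemirovski and Spokoiny [12] and Cai and Low [13]. Closest to our method are Jiao, Venkat, Han and Weissman [14] and Wu and Yang [15]. They found that it enlarges the effective sample size from $n$ to $n\log n$ in estimating power sums and entropy on large alphabets. There the gain is in the estimation error. Here the estimation error has order $n^{-1/2}$ in any case, and the gain lies in a lower-order term of the distribution. We therefore apply polynomial inequalities directly to coverage probabilities.

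Section 2 contains the proof of Theorem 1. Section 3 gives lemmas on binomial weights and empirical processes, from which Theorems 2 and 3 are derived in section 4.

## 2 Proof of Theorem 1

We write $L=\log n$ and $v_0=1/(nL)$. The letters $c,C$ denote positive constants which do not depend on $n$ and may change from line to line. We use Bernstein's lemma (see [16]): *if a polynomial $P$ of degree at most $d$ satisfies $|P|\le1$ on $[-1,1]$, then for $s\ge1$ and complex $y$,*

$$|P(y)|\le\big(s+\sqrt{s^2-1}\big)^d\quad\text{whenever}\quad|y-1|+|y+1|\le2s. \tag{2.1}$$

Put $p_*=\alpha^{1/(1-\alpha)}$, so that $g'>0$ on $(0,p_*)$. Let $I\subset(0,p_*)$ be a compact interval of length $|I|>0$. Let $G$ be a finitely supported law on $(0,\infty)$ with largest point $\ell$. Denote the unit mass at $x$ by $\langle x\rangle$. For $a>0$, $p\in I$ and $v\in[0,1]$ define

$$F_{p,v}=(1-p)\langle0\rangle+p(1-v)G+pv\langle\ell+a\rangle .$$

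Thus a claim occurs with probability $p$, and a fraction $v$ of the claims exceed $\ell$. We write $P_{p,v}$ for the law of the experiment and $\theta(p,v)=\theta(F_{p,v})$.

**Lemma 1** Given $G,I,A$, there are $\eta\in(0,1)$, $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and suppose that the number $a$ and the statistic $U$ satisfy

$$L/n\le a(L/n)^\alpha\le n^{-1/2}, \tag{2.2}$$

$$\int_IP_{p,0}\{|U-\theta(p,0)|\le A/\sqrt n\}\,dp\ge|I|/2. \tag{2.3}$$

Then for some $p\in I$ and some $v\in\{0\}\cup[\eta v_0,L/n]$,

$$e_n(U,F_{p,v})\ge c_0\sqrt n\,a\,(v\vee v_0)^\alpha .$$

**Proof** Constants here depend only on $\alpha,G,I,A$. Let $0\le v\le L/n$. The difference $\theta(p,v)-\theta(p,0)$ equals $ag(pv)$ plus a term in $[0,Cv]$, and $v\le av^\alpha$ by (2.2). Hence on $I$,

$$c\le\partial_p\theta(p,0)\le C,\qquad cav^\alpha\le\theta(p,v)-\theta(p,0)\le Cav^\alpha. \tag{2.4}$$

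Define

$$f(v)=\int_I\big[P_{p,v}\{\theta(p,0)\le U\}-\gamma\big]dp,\qquad w(v)=\int_IP_{p,v}\{\theta(p,0)\le U<\theta(p,v)\}\,dp .$$

Then $w(0)=0$ and

$$|f(v)-w(v)|\le\sup_{p\in I}e_n(U,F_{p,v}). \tag{2.5}$$

We shall show that $w$ has a cusp at zero, whereas $f$ is nearly a polynomial of low degree.

Let $Z$ be the number of nonzero observations, and put $\pi_k(p)=\binom nkp^k(1-p)^{n-k}$. The law $\mu_{k,v}$ of $U$ given $Z=k$ does not depend on $p$. Therefore

$$w(v)=\sum_{k=0}^n\int\mu_{k,v}(dy)\int_I\pi_k(p)\,\mathbf 1\{\theta(p,0)\le y<\theta(p,v)\}\,dp. \tag{2.6}$$

By (2.4), the indicator is nonzero on a set of length at most $Cav^\alpha$. Also $\pi_k(p)\le C/\sqrt n$ on $I$. Writing $\omega=\sqrt n\,av_0^\alpha$, we get

$$w(v)\le C\omega(v/v_0)^\alpha,\qquad 0\le v\le L/n. \tag{2.7}$$

For a reverse bound, let $I'$ be the interval concentric with $I$ of length $7|I|/8$. Let $Y_k$ be the set of $y$ for which some $p'\in I'$ satisfies

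$$|k-np'|\le2\sqrt n,\qquad|y-\theta(p',0)|\le A/\sqrt n .$$

We have $\int_0^1\pi_k=1/(n+1)$, and $P_{p,0}\{|Z-np|>2\sqrt n\}\le1/16$ by Chebyshev's inequality. Thus (2.3) gives

$$\frac1{n+1}\sum_k\mu_{k,0}(Y_k)\ge\int_{I'}P_{p,0}\{U\in Y_Z\}\,dp\ge|I|\Big(\frac12-\frac18-\frac1{16}\Big).$$

Let $y\in Y_k$. Since $av^\alpha\le n^{-1/2}$, (2.4) shows that for large $n$ the indicator in (2.6) equals one on an interval of length at least $cav^\alpha$, contained in $I$ and lying within $C/\sqrt n$ of $p'$. On that interval $\pi_k(p)\ge c/\sqrt n$, by the local de Moivre–Laplace theorem. If $v\le v_0$, we also have $\mu_{k,v}\ge(1-v)^k\mu_{k,0}\ge\mu_{k,0}/2$. Substitution in (2.6) yields a constant $c_1>0$ such that

$$w(v)\ge c_1\omega(v/v_0)^\alpha,\qquad0\le v\le v_0. \tag{2.8}$$

Next, $F_{p,v}=(1-v)F_{p,0}+vF_{p,1}$, so $f(v)=\sum_jf_j\binom njv^j(1-v)^{n-j}$ with $|f_j|\le1$. On the complex circle $|v|=eL/n$ this gives $|f(v)|\le(1+2eL/n)^n\le n^{2e}$. Let $P$ be the Taylor polynomial of $f$ at zero of degree $d=\lceil7L\rceil$. By Cauchy's estimates,

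$$|f(v)-P(v)|\le n^{2e}\sum_{j>d}e^{-j}\le n^{-3/2},\qquad 0\le v\le L/n. \tag{2.9}$$

This error is $o(\omega)$, because (2.2) implies $\omega\ge n^{-1/2}/L$.

Suppose that the conclusion of the lemma fails for some $\eta<1$ and $c_0\le1$. By (2.5), (2.7) and (2.9), the polynomial $[P(v)-P(0)]/v$ is bounded in modulus by $C\omega/v_0$ on $[v_0,L/n]=[v_0,L^2v_0]$. Rescale this interval and apply (2.1) with $s=(L^2+1)/(L^2-1)$. The bound extends to $[0,v_0]$ at the cost of the factor $[(L+1)/(L-1)]^d\le C$. Hence

$$f(\eta v_0)-f(0)\le C_1\eta\omega+n^{-3/2},$$

where $C_1$ does not depend on $\eta$ or $c_0$. On the other hand, (2.5) and (2.8) give

$$f(\eta v_0)-f(0)\ge(c_1\eta^\alpha-2c_0)\omega .$$

Since $\alpha<1$, we can choose $\eta$ with $C_1\eta\le c_1\eta^\alpha/4$. With $c_0=1\wedge(c_1\eta^\alpha/4)$, the last two inequalities are incompatible for large $n$. This proves the lemma.

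We apply Lemma 1 with

$$a_n=(n/L)^{\alpha-\delta}\ \text{ if }\alpha\ge\delta,\qquad a_n=(\eta v_0)^{\delta-\alpha}\ \text{ if }\alpha<\delta .$$

In both cases $a_n(L/n)^\alpha=n^{-\delta+o(1)}$, so every fixed positive multiple of $a_n$ satisfies (2.2) for large $n$. Moreover,

$$a_nv^{\alpha-\delta}\le1\ \text{ on }[\eta v_0,L/n],\qquad\sqrt n\,a_nv_0^\alpha\ge c\rho_n(\delta). \tag{2.10}$$

**Proof of (i) and (ii)** Take $I=[p_*/4,p_*/2]$ and $G=\langle\ell\rangle$. Choose $\ell$ so large that $\sigma(F_{p,0})=\ell g'(p)\sqrt{p(1-p)}>1$ on $I$ for both values of $\kappa$, and set $M_0=4(\ell+1)/p_*$. Since $K\ge0$ on $[0,p_*]^2$, we have $\sigma(F_{p,v})\ge\sigma(F_{p,0})$. Also $M_\delta(F_{p,v})=p^{\alpha-\delta}(\ell+av^{\alpha-\delta})$, with the last term omitted if $v=0$. Thus for every $\delta\in(1/2,1)$ and $p\in I$,

$$F_{p,v}\in\mathcal F_\delta\quad\text{if }v=0\text{ or }av^{\alpha-\delta}\le1. \tag{2.11}$$

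Now (1.3) implies (2.3), and (ii) follows from Lemma 1, (2.10) and (2.11).

For (i) we may assume $\sup_{\mathcal F_\delta}\Delta_n(T,F)\le1/20$. Then $U=T$ satisfies (1.3) with $A=M$, because $\sigma(F)\le M$ and $2\Phi(1)-1>0.68$. For $\gamma=1/2$ we have $e_n(T,F)\le\Delta_n(T,F)$. So (i) follows from (ii).

**Proof of (iii)** We use the total variation metric. The set $\{M_\delta\le M\}$ is closed by Fatou's lemma. The functionals $\theta$ and $\sigma$ are continuous on it. Indeed, the region $S\le s$ contributes at most $Ms^\delta$ to $\theta$, and by (1.2) the region $S(x)\wedge S(y)\le s$ contributes at most $M^2s^{2\delta-1}$ to $\sigma^2$. On the remaining region, where $x,y\le M/s$, the integrands converge uniformly.

Let $\mathcal D$ be the set of finitely supported laws with $0<S(0)<p_*$, $M_\delta<M$ and $\sigma>1$. It contains the laws $F_{p,0}$ just used. Its closure $\overline{\mathcal D}\subset\mathcal F_\delta$ is a complete metric space on which each $\Delta_n(T_n,\cdot)$ is continuous. We may assume $\Delta_n(T_n,F)\to0$ for every $F\in\mathcal D$, since otherwise (iii) is immediate. By Baire's theorem, it suffices to show that each of the open sets

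$$O_k=\{F\in\overline{\mathcal D}:\ \Delta_n(T_n,F)>kq_n\rho_n(\delta)\text{ for some }n\ge k\}$$

is dense.

Fix $(1-p_0)\langle0\rangle+p_0G\in\mathcal D$ and an open neighbourhood $\mathcal N$ of it. Choose $I\ni p_0$ so short that $F_{p,0}\in\mathcal D\cap\mathcal N$ for all $p\in I$. By bounded convergence, $U=T_n$ satisfies (2.3) with $A=M$ for large $n$. Apply Lemma 1 with $\gamma=1/2$ and $a=\zeta a_n$, where $\zeta>0$ is fixed. For each large $n$ it gives a law $F_{p,v}$ with

$$\Delta_n(T_n,F_{p,v})\ge c\zeta\rho_n(\delta),\qquad M_\delta(F_{p,v})\le M_\delta(F_{p,0})+C(v+\zeta).$$

Its distance from $F_{p,0}$ is at most $v\le L/n$. For $\zeta$ small and $n$ large, it therefore belongs to $\mathcal D\cap\mathcal N\cap O_k$. This completes the proof of Theorem 1.

## 3 Some lemmas on binomial weights and empirical processes

We first construct nearly unbiased estimators of $u^\alpha$ from a binomial count. We start from gamma-ratio weights of the kind used by Grassberger [17]:

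$$\psi^0(0)=0,\qquad\psi^0(k)=\prod_{i=k+1}^n(1-\alpha/i),\quad1\le k\le n.$$

The inequalities $(1-1/i)^\alpha\le1-\alpha/i\le(1+1/i)^{-\alpha}$ give

$$0\le\psi^0(k)-(k/n)^\alpha\le n^{-\alpha}k^{\alpha-1},\qquad k\ge1. \tag{3.1}$$

**Lemma 2** Let $1\le d\le n$ be an integer and $v>0$. There are weights $\psi=\psi_{d,v}$ which agree with $\psi^0$ except at $1\le k<d$, where

$$|\psi(k)-\psi^0(k)|\le v^\alpha6^d\Big(1\vee\frac d{nv}\Big)^d. \tag{3.2}$$

If $N$ is binomial $(n,u)$ with $0<u<1$, and either $u/(1-u)\le v$ or $nv\ge4d$, then

$$|E\psi(N)-u^\alpha|\le u^\alpha\Big(1\wedge\frac v{d^2u}\Big). \tag{3.3}$$

**Proof** Put $z=u/(1-u)$, and let $\nu$ be the beta $(\alpha,1-\alpha)$ law. Substituting $s=w/(1-w)$ in the formula $u^\alpha=\pi^{-1}\sin(\pi\alpha)\int_0^\infty u(u+s)^{-1}s^{\alpha-1}ds$, we get $u^\alpha=\int z(z+w)^{-1}\nu(dw)$. Define

$$B(z)=\int_0^1\frac z{z+w}(1-w)^n\nu(dw),\qquad\text{so that }0\le B(z)\le u^\alpha .$$

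Since $z+w$ divides $(1+z)^n-(1-w)^n$, the function $(1+z)^nu^\alpha-B(z)$ is a polynomial in $z$ without constant term. As $B$ is bounded, its coefficients can be read from the expansion of $(1+z)^nu^\alpha=z^n(1+1/z)^{n-\alpha}$ at infinity. Thus

$$(1+z)^nu^\alpha-B(z)=\sum_{k=1}^n\binom{n-\alpha}{n-k}z^k=\sum_{k=1}^n\binom nk\psi^0(k)z^k. \tag{3.4}$$

Let $\mathcal T_d$ be the Chebyshev polynomial, and consider the Fejér polynomial

$$Q(z)=\frac{1-\mathcal T_d(1-2z/v)}{2d^2z/v},$$

which has degree $d-1$. At $z=v\sin^2\vartheta$ it equals $\sin^2(d\vartheta)/(d\sin\vartheta)^2$. At $z=-v\sinh^2\vartheta$ it equals $\sinh^2(d\vartheta)/(d\sinh\vartheta)^2$. Hence

$$0\le Q(z)\le1\wedge\frac v{d^2z}\ \text{ on }(0,v],\qquad Q\ge1\ \text{ on }(-\infty,0].$$

As in Hermite's interpolation formula, put

$$P(z)=\int_0^1\frac z{z+w}\Big(1-\frac{Q(z)}{Q(-w)}\Big)(1-w)^n\nu(dw)=\sum_{k=1}^{d-1}\beta_kz^k,$$

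and define $\psi(k)=\psi^0(k)+\beta_k/\binom nk$ for $1\le k<d$.

On $[0,v]$ we have $0\le P\le B\le v^\alpha$. By (2.1) with $s=3$, it follows that $|P(z)|\le6^dv^\alpha$ for complex $|z|\le v$. Hence $|\beta_k|\le6^dv^{\alpha-k}$. Together with $\binom nk\ge(n/k)^k$, this proves (3.2).

By (3.4),

$$|E\psi(N)-u^\alpha|=(1+z)^{-n}|B(z)-P(z)|\le u^\alpha(1+z)^{-n}|Q(z)|.$$

Since $z\ge u$, this gives (3.3) when $z\le v$. If $z>v$ and $nv\ge4d$, then

$$|Q(z)|\le\frac v{d^2z}\Big(\frac{4z}v\Big)^d,\qquad(1+z)^n\ge\Big(1+\frac{nz}d\Big)^d\ge\Big(\frac{4z}v\Big)^d,$$

and (3.3) follows again. The lemma is proved.

For the rest of this section let $F\in\mathcal F_\delta$, $\sigma=\sigma(F)$ and $r=\delta-1/2$. Fix $0<\epsilon\le r/7$ and put

$$m=n^\epsilon,\qquad t=m/n,\qquad\tau_n=Ln^{-1/2}t^{\delta-1}=Ln^{-r}m^{\delta-1}.$$

For $n\ge3$,

$$n^{-1}\le t\le t^{2r}\le m^6n^{-2r}\le\tau_n\le Ln^{-7\epsilon}. \tag{3.5}$$

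All constants, and the meaning of "large $n$", now depend only on $\alpha,M,\epsilon$.

Write $X_i=F^\leftarrow(1-\xi_i)$ with independent uniform $\xi_i$, and let $\Gamma_n(u)=n^{-1}\#\{i:\xi_i<u\}$. Then $S_n:=1-F_n=\Gamma_n\circ S$. Put $N(x)=nS_n(x)$ and

$$\Omega_n=\big\{|\Gamma_n(u)-u|\le4\sqrt{uL/n}\ \text{ for all }u\in[t,1]\big\}.$$

Bernstein's inequality gives $P\{|n\Gamma_n(j/n)-j|>3\sqrt{jL}\}\le2n^{-3}$ for integers $9L\le j\le n$. By a union bound and monotonicity, $P(\Omega_n)\ge1-1/n$ for large $n$. On $\Omega_n$ we then have $|\Gamma_n(u)-u|\le u/2$ for $u\ge t$.

Define

$$\hat\sigma_n^2=\iint_{\{S_n(x)\wedge S_n(y)\ge2t\}}K(S_n(x),S_n(y))\,dx\,dy .$$

This is nonnegative because $K$ is a covariance kernel.

**Lemma 3** For large $n$, we have $|\hat\sigma_n/\sigma-1|\le C\tau_n$ on $\Omega_n$.

**Proof** On $\Omega_n$, the domain of integration contains $\{S(x)\wedge S(y)>4t\}$ and is contained in $\{S(x)\wedge S(y)>t\}$. By (1.2), its complement contributes at most $Ct^{2r}$ to $\sigma^2$.

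For $t<u\le v$ we have $K(u,v)=[ug'(u)][(1-v)g'(v)]$. The derivatives of the two factors are bounded by $Cu^{\alpha-1}$ and $Cv^{\alpha-2}$. Since $\Gamma_n(u)\le\Gamma_n(v)$, on $\Omega_n$ we get

$$|K(\Gamma_n(u),\Gamma_n(v))-K(u,v)|\le Cu^\alpha v^{\alpha-1}\sqrt{\frac L{nu}}\le C(uv)^{\alpha-\delta}\sqrt{\frac Ln}\,t^{\delta-1}.$$

The last step uses (1.2) and $u^{2\delta-3/2}\le u^{\delta-1}\le t^{\delta-1}$. Integration gives $|\hat\sigma_n^2-\sigma^2|\le C\tau_n$. As $\sigma\ge1$, the lemma follows.

The next lemma reduces the normal approximation to a bias calculation.

**Lemma 4** Let the nonrandom weights $\psi_x(k)$ be measurable in $x\ge0$, with $\psi_x(0)=0$ and

$$|\psi_x(k)-(k/n)^\alpha|\le\begin{cases}n^{-\alpha}m,&k<m/2,\\ n^{-\alpha}k^{\alpha-1},&k\ge m/2.\end{cases} \tag{3.6}$$

Put

$$T=\int_0^\infty[\psi_x(N(x))-\kappa S_n(x)]\,dx,\qquad b_n=\sqrt n\int_{\{S\le t\}}[E\psi_x(N(x))-S^\alpha(x)]\,dx. \tag{3.7}$$

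Then, uniformly in $z$,

$$P\{\sqrt n[T-\theta(F)]\le z\sigma\}=\Phi(z)-\phi(z)b_n/\sigma+O(\tau_n). \tag{3.8}$$

This remains true if, on the left, $\sigma$ is replaced by $\hat\sigma_n$, or $\le$ by $<$, or both.

**Proof** Write $\sqrt n[T-\theta(F)]=W+V+R$, where

$$W=\frac1{\sqrt n}\sum_{i=1}^nh(\xi_i),\qquad h(s)=\int_{\{S>t\}}g'(S)\,[\mathbf 1\{s<S\}-S]\,dx,$$

$$V=\sqrt n\int_{\{S\le t\}}[\psi_x(N)-\kappa S_n-g(S)]\,dx,$$

$$R=\sqrt n\int_{\{S>t\}}[\psi_x(N)-S^\alpha-\alpha S^{\alpha-1}(S_n-S)]\,dx.$$

Note that $\int_{\{S>t\}}S^{\alpha-1}dx\le Mt^{\delta-1}$. On $\Omega_n$, (3.6) and Taylor's formula bound the integrand of $R$ by $CLS^{\alpha-1}/n$. Hence

$$|R|\le C\tau_n\quad\text{on }\Omega_n. \tag{3.9}$$

The integrand of $V$ vanishes where $S=0$. Elsewhere, put $\lambda=nS(x)\le m$. Since $|\psi_x(k)|\le(1+m)n^{-\alpha}k$, its $L^2$ norm is at most

$$3mn^{-\alpha}(\lambda^{1/2}+\lambda+\lambda^\alpha)\le9m^3n^{-\alpha}\lambda^{\alpha-\delta}=9m^3n^{-\delta}S^{\alpha-\delta}(x).$$

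Here we used that $1/2$, $1$ and $\alpha$ each exceed $\alpha-\delta$ by a number in $(0,2)$. Minkowski's inequality and Fubini's theorem give

$$EV^2\le Cm^6n^{-2r}\le C\tau_n,\qquad EV=b_n. \tag{3.10}$$

As for $W$, we have $|h|\le Mt^{\delta-1}$ and $Eh(\xi_1)=0$. By (1.2), $Eh^2(\xi_1)=\sigma^2+O(t^{2r})$. The function $h$ equals a constant $h_0$ on $(0,t]$, with $th_0^2\le M^2t^{2r}$. Thus, given $\xi_1>t$, the variable $h(\xi_1)$ has mean $-th_0/(1-t)$ and variance $\sigma^2+O(t^{2r})$.

Let $\mathcal G$ be generated by $\xi_1\wedge t,\dots,\xi_n\wedge t$, and put $J=n\Gamma_n(t)$. Then $V$ is $\mathcal G$-measurable, and

$$W_0:=E(W\mid\mathcal G)=\frac{h_0(J-nt)}{(1-t)\sqrt n},\qquad EW_0=0,\qquad EW_0^2\le Ct^{2r}.$$

Given $\mathcal G$, the variable $\sqrt n(W-W_0)$ is a sum of $n-J$ centred i.i.d. variables, bounded by $2Mt^{\delta-1}$ and with variance $\sigma^2+O(t^{2r})$. On the event $\{J\le2m\}\supset\Omega_n$, the classical Berry–Esseen theorem and (3.5) give

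$$\sup_y|P\{W-W_0\le y\sigma\mid\mathcal G\}-\Phi(y)|\le C(n^{-1/2}t^{\delta-1}+t^{2r}+t)\le C\tau_n .$$

Put $Y=(W_0+V)/\sigma$. By (3.10), $EY=b_n/\sigma$ and $EY^2\le C\tau_n$. Therefore

$$P\{W+V\le z\sigma\}=E\Phi(z-Y)+O(\tau_n)=\Phi(z)-\phi(z)b_n/\sigma+O(\tau_n).$$

Since $|b_n|\le C$, the function $\Phi(z)-\phi(z)b_n/\sigma$ changes by $O(\tau_n)$, uniformly in $z$, when $z$ is changed by $O((1+|z|)\tau_n)$. All the assertions now follow from (3.9), Lemma 3 and $P(\Omega_n)\ge1-1/n$.

## 4 The proofs of Theorems 2 and 3

Put $d=\lceil\epsilon L/4\rceil$, and for $j=1,2,\dots$ define

$$v_j=2^{3-j}d/n,\qquad d_j=\lceil d/j\rceil,\qquad\psi^{(j)}=\psi_{d_j,v_j}.$$

For large $n$, all these weights satisfy (3.6). If $j\ge d$, then $\psi^{(j)}=\psi^0$ and (3.1) applies. If $j<d$, then $d_j/(nv_j)\le2^j$ and $jd_j\le2d$. The right side of (3.2) is then at most $(4d/n)^\alpha24^d$, which is $o(mn^{-\alpha})$ because $\log24<4$. Only weights with $k<d\le m/2$ differ from $\psi^0$, so (3.6) follows from (3.1).

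**Proof of Theorem 2** Take $\epsilon=r/7$, and define $T_n$ by (3.7) with the weights chosen below. By Lemma 4, uniformly on $\mathcal F_\delta$,

$$\Delta_n(T_n,F)=\phi(0)\frac{|b_n|}\sigma+O(\tau_n),\qquad e_n(U_n,F)=\phi(\Phi^{-1}(\gamma))\frac{|b_n|}\sigma+O(\tau_n). \tag{4.1}$$

Here $1\le\sigma\le M$ and $\tau_n=o(\rho_n(\delta))$. Since $b_n\to0$ uniformly by (3.10), Lemmas 3 and 4 also give (1.3) with $A=(1+2|\Phi^{-1}(\gamma)|)M$. In view of Theorem 1, the first assertion follows once we show $|b_n|\le C\rho_n(\delta)$.

If $\alpha\le\delta$, take $\psi_x=\psi^{(1)}$ for every $x$. Since $nv_1=4d$, (3.3) applies for all $u$, and

$$|b_n|\le\sqrt n\int_{\{S>0\}}S^\alpha\Big(1\wedge\frac4{ndS}\Big)dx\le M\sqrt n\Big(\frac4{nd}\Big)^\delta\le C\bar\rho_n(\delta). \tag{4.2}$$

In this case $\bar\rho_n(\delta)=\rho_n(\delta)$, as required. Note that (4.2) itself does not use $\alpha\le\delta$.

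If $\alpha>\delta$, we let the weights depend on the claim size. Put $x_1=0$ and $x_j=M(2/v_j)^{\alpha-\delta}$ for $j\ge2$. Take $\psi_x=\psi^{(j)}$ for $x_j\le x<x_{j+1}$. Monotonicity of $S$ gives $xS^{\alpha-\delta}(x)\le M$. So for $j\ge2$ and $x\ge x_j$ we have $S(x)\le v_j/2$, and hence $S(x)/(1-S(x))\le v_j$ for large $n$. Thus (3.3) applies on every interval $[x_j,x_{j+1})$, and bounds the bias there by $(v_j/d_j^2)^\alpha$. Since $x_{j+1}\le4Mv_j^{\delta-\alpha}$ and $d_j\ge d/j$,

$$|b_n|\le4M\sqrt n\,d^{-2\alpha}\sum_{j\ge1}j^{2\alpha}v_j^\delta\le Cn^{1/2-\delta}d^{\delta-2\alpha}\le C\rho_n(\delta).$$

Finally, $\theta(F_n)$ corresponds to $\psi_x(k)=(k/n)^\alpha$, so (4.1) holds for it too. Let $N$ be binomial $(n,u)$. Concavity and the inequality $y^\alpha\ge1+\alpha(y-1)-(y-1)^2$, $y\ge0$, give

$$0\le u^\alpha-E(N/n)^\alpha\le u^\alpha\Big(1\wedge\frac1{nu}\Big)\le n^{-\delta}u^{\alpha-\delta}.$$

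Hence $|b_n|\le Mn^{-r}$. For the reverse bound, take the law in (2.11) with $p=p_*/2$, $v=1/n$ and $a=n^{\alpha-\delta}$. Its survival function equals $p/n$ on an interval of length $a$, where $EN^\alpha\le EN=p$. Thus $|b_n|\ge(p^\alpha-p)n^{-r}$. Since $\tau_n=o(n^{-r})$, Theorem 2 is proved.

**Proof of Theorem 3** For the upper bound, take $\epsilon=(\delta_1-1/2)/7$ and $\psi_x=\psi^{(1)}$. This estimator is a linear combination of order statistics which depends on neither $\delta$ nor $M$. The estimates (4.1) and (4.2) hold uniformly for $\delta\in[\delta_1,\delta_2]$, and $\tau_n/\bar\rho_n(\delta)\le L^2m^{\delta_2-1}\to0$. This proves the upper bound.

If $\delta_2\ge\alpha$, the lower bound is Theorem 1(i) at $\delta_2$. Suppose $\delta_2<\alpha$, and use the laws in (2.11) with $a=v_0^{\delta_2-\alpha}$. This choice satisfies (2.2) for large $n$. We may assume $\Delta_n(T,F_{p,0})\le1/20$ for all $p\in I$, so that $U=T$ satisfies (2.3) with $A=M$. Lemma 1 with $\gamma=1/2$ gives $p\in I$ and $v\le L/n$ such that

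$$\Delta_n(T,F_{p,v})\ge c_0\sqrt n\,a\bar v^\alpha,\qquad\bar v=v\vee v_0 .$$

Define $\delta$ by $a\bar v^{\alpha-\delta}=1$, that is,

$$\alpha-\delta=(\alpha-\delta_2)\frac{\log v_0}{\log\bar v}.$$

Since $v_0\le\bar v\le L^2v_0$, we have $\delta\in[\delta_1,\delta_2]$ for large $n$. Also $av^{\alpha-\delta}\le1$, so $F_{p,v}\in\mathcal F_\delta$ by (2.11). Therefore

$$\Delta_n(T,F_{p,v})\ge c_0\sqrt n\,\bar v^\delta\ge c_0\sqrt n\,v_0^\delta=c_0\bar\rho_n(\delta),$$

which completes the proof.
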